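# One Token at a Time: Short Proofs That Absorbing Diffusion Models Clean Conditionals in a Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Ou et al. (2025) proved two theorems about absorbing discrete diffusion. Its concrete score is a conditional probability of the clean data times an explicit scalar, and its score entropy loss becomes the any-order autoregressive loss as the total noise tends to infinity. We give short, self-contained proofs of both. Each position receives an independent uniform label, and we integrate over the label of the target position only. For the score, the other labels cancel from the ratio. For the loss, the time integral is the average over the target's label, and sorting the labels gives the autoregressive order. The proof uses no counting of masks, no Beta integral, no rearrangement of the autoregressive loss and no reverse process. It gives an exact identity at every noise level.

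## 1 Introduction

An autoregressive model writes a sequence one token after another. An absorbing diffusion model (Austin et al., 2021; Campbell et al., 2022) learns to undo a process that hides tokens behind a mask $[\mathbf M]$. Its reverse dynamics are determined by ratios of noisy marginals, known as the **concrete score** (Meng et al., 2022), which can be learned with the denoising score entropy loss (Lou et al., 2024).

Ou et al. (2025) showed how close the two kinds of model are. Their Theorem 1 factors the concrete score into a function of time and a conditional probability of clean data. Their Theorem 2 says that, under the resulting parameterization, score entropy is the training loss of an any-order autoregressive model (AO-ARM). We prove both at full strength.

Most of the work lies in the second theorem, and the arguments we know take one of two routes. The *counting* route computes the weight that each loss gives to a mask of size $k$ and finds that the answers agree. The *trajectory* route analyzes a variational bound on paths, which must also be identified with the score entropy integral. Section 4 discusses both.

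Neither is needed if one fixes the target token before integrating over time. Let $\lambda(t)$ be the probability that this token is masked at time $t$. The loss charges it at rate $\lambda'/\lambda$ while it is masked. The product of the rate and the probability is $\lambda'$, the density of its masking time. So, on average, each token is charged once, in the context present at the moment it is masked. This is autoregression in the reverse order of masking.

The contributions are as follows.

- **The score without the marginals.** Theorem 1 follows by comparing two events. The noisy distribution is never computed.
- **The equivalence without counting.** Theorem 2 follows from one cancellation and one application of Tonelli's theorem. No earlier result on diffusion models or AO-ARMs is invoked.
- **Every noise level at once.** At finite total noise, the same proof shows exactly which autoregressive terms are missing.

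## 2 Background

### 2.1 Absorbing diffusion in continuous time

**Single dimension.** A token in $\mathcal X=\{1,\dots,N\}$ jumps to $[\mathbf M]\notin\mathcal X$ at rate $\sigma(t)\ge0$, and there are no other jumps. The total noise $\bar\sigma(t)=\int_0^t\sigma(s)\,ds$ is positive and finite for $0<t<T$. We allow $\bar\sigma(T)=\infty$. The probability $\lambda(t)$ of being masked solves the forward equation $\lambda'=\sigma(1-\lambda)$ with $\lambda(0)=0$. Hence

$$
\lambda(t)=1-e^{-\bar\sigma(t)},\qquad a(t):=\frac{1-\lambda(t)}{\lambda(t)},\qquad \sigma a=\frac{\lambda'}{\lambda}\quad\text{a.e.}\tag{2.1}
$$

**Multi-dimension.** A clean sequence $X_0\in\mathcal X^d$ has an arbitrary law $p_0$, and its positions are masked independently. Write $p_t$ for the law of the noisy sequence $X_t$ and $p_{t|0}$ for its law given $X_0$. For a sequence $x$, let $x^S$ denote its tokens at the positions in $S$, together with those positions. Let $x^{i\to j}$ be $x$ with token $j$ placed at position $i$.

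For $y\ne x$, the rate $Q_t(y,x)$ of jumping from $y$ to $x$ is $\sigma(t)$ if $y=x^{i\to j}$ with $x^i=[\mathbf M]$ and $j\in\mathcal X$. Otherwise it is zero. The denoising score entropy (DSE) of a clean sequence $x_0$ is

$$
\mathcal L^T_{\rm DSE}(x_0)=\int_0^T\mathbb E_{x\sim p_{t|0}(\cdot|x_0)}\sum_{y\ne x}Q_t(y,x)\Big(s_y-r_y+r_y\log\frac{r_y}{s_y}\Big)\,dt.\tag{2.2}
$$

Here $s_y=s_\theta(x,t)_y$ is the model score, $r_y=p_{t|0}(y|x_0)/p_{t|0}(x|x_0)$, and the logarithmic term is zero when $r_y=0$. This is the loss used by Ou et al., with their constant $K(r)=r\log r-r$ written out. Losses may be infinite, and $0\cdot\infty=0$.

### 2.2 Any-order autoregression

A network given the visible tokens $x^S$ returns a probability vector $q^i_\theta(\cdot\mid x^S)$ on $\mathcal X$ for each $i\notin S$. These vectors are arbitrary. In particular, they need not be the conditionals of any joint law. With $\pi$ a uniform permutation of $\{1,\dots,d\}$, the AO-ARM loss (Uria et al., 2014) is

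$$
\mathcal L_{\rm AO}(x_0)=\mathbb E_\pi\sum_{l=1}^d\ell_{\pi(l)}\big(\pi(<l)\big),\qquad \ell_i(S):=-\log q_\theta^i(x_0^i\mid x_0^S),\tag{2.3}
$$

where $\pi(<l)=\{\pi(1),\dots,\pi(l-1)\}$.

## 3 Absorbing diffusion, one token at a time

Let $U_1,\dots,U_d$ be independent uniform labels on $(0,1)$, independent of $X_0$. Set

$$
X_t^k=\begin{cases}[\mathbf M],&U_k\le\lambda(t),\\ X_0^k,&U_k>\lambda(t).\end{cases}
$$

This masks the positions independently with probability $\lambda(t)$, so $(X_0,X_t)$ has the law of Section 2.1. The *context* of position $i$ at level $u$ is

$$
V_i(u)=\{k\ne i:U_k>u\}.
$$

Both proofs rest on the fact that **the function $V_i(\cdot)$ is independent of $U_i$**.

### 3.1 The concrete score as a conditional distribution of clean data

**Theorem 1** (Ou et al., 2025; proof in Appendix A). *Let $0<t<T$, let $p_t(x)>0$, and let $S$ be the set of unmasked positions of $x$. For all $i\notin S$ and $j\in\mathcal X$,*

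$$
\frac{p_t(x^{i\to j})}{p_t(x)}=\frac{e^{-\bar\sigma(t)}}{1-e^{-\bar\sigma(t)}}\;\mathbb P\big(X_0^i=j\mid X_0^S=x^S\big).
$$

The scalar is $a(t)$, the odds that $U_i$ exceeds $\lambda(t)$. The theorem leads to the parameterization of Ou et al., which is the setting of their second theorem:

$$
s_\theta(x,t)_{x^{i\to j}}=a(t)\,q^i_\theta(j\mid x^S).\tag{3.1}
$$

### 3.2 Score entropy as an any-order autoregressive loss

Let $\pi$ list the positions by decreasing label. The labels are exchangeable and almost surely distinct, so $\pi$ is a uniform permutation.

**Theorem 2** (proof in Appendix B). *Under (3.1), for every $x_0$, every network and every noise schedule,*

$$
\mathcal L^T_{\rm DSE}(x_0)=\mathbb E\sum_{l=1}^d\mathbf 1\{U_{\pi(l)}\le\lambda(T)\}\;\ell_{\pi(l)}\big(\pi(<l)\big).\tag{3.2}
$$

*In particular, $\mathcal L^T_{\rm DSE}(x_0)$ increases to $\mathcal L_{\rm AO}(x_0)$ as $\bar\sigma(T)\to\infty$, and the two are equal when $\bar\sigma(T)=\infty$.*

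The last sentence is Theorem 2 of Ou et al. Identity (3.2) adds that stopping at finite noise drops exactly the terms of the tokens not yet masked. For example, if every $\ell_i(S)$ is at most $B<\infty$, the gap between the losses is at most $dBe^{-\bar\sigma(T)}$.

The original proof passes through two denoising cross-entropy losses, $t$-DCE and $\lambda$-DCE. Appendix C recovers their equivalence as a consequence.

## 4 Related work

**Score factorization.** Ou et al. (2025) obtain Theorem 1 by summing over clean sequences to find a closed form for $p_t$, and then dividing. The underlying reason, that the mask is independent of the data, is well known; see, for example, Liang et al. (2026). Gourevitch et al. (2026) also isolate one coordinate, through leave-one-out posteriors. Appendix A applies the independence directly to the two events in the ratio.

**Counting proofs.** Ou et al. first reduce DSE to a cross-entropy loss, of the kind also derived by Shi et al. (2024) and Sahoo et al. (2024). They do so by showing that two integrals vanish. The reduction is now known to hold pointwise (Jeon et al., 2025; Li et al., 2026), and our equation (B.1) is that known cancellation. The substitution $u=\lambda(t)$ is from Ou et al., who follow Kingma et al. (2021).

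Our simplification is in the passage from cross-entropy to orders. Ou et al. and Zheng et al. (2025) group masks by size, and recent accounts still do so (Pan and Wang, 2026, Appendix C.1). The table compares the steps that remain after the pointwise cancellation.

| Task | Counting proof | Appendix B |
|---|---|---|
| Average over masks | Expand over all masks and group by size $k$ | Left unevaluated |
| Remove time | Evaluate a Beta integral as $1/\big(k\binom dk\big)$ | Read the integration variable as $U_i$ |
| Produce an order | Match uniform subsets with permutation prefixes | Sort the labels |
| Pass from $k$ targets per context to one | Apply the rearrangement of Uria et al. (2014) | Not needed |

**Trajectory proofs.** The closest work in spirit is that of Hoogeboom et al. (2022), to whom we owe the idea of describing absorbing diffusion by transition times and sorting them. They construct a reverse model on these times and derive its variational bound. Garg et al. (2025) treat position-dependent schedules by discretizing time, telescoping a trajectory bound and passing to the limit. To deduce Theorem 2 from either argument, one must also prove that the trajectory bound equals the integral (2.2). Appendix B works on that integral directly, so it needs no reverse model, path likelihood or discretization.

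**Related ideas.** Zalouk et al. (2026) cancel the weight $1/\lambda$ against the masking probability to obtain a training loss for leave-one-out networks. The equality between an integral over Bernoulli subsets and an average over predecessor sets underlies Owen's (1972) formula for the Shapley value. Its reading through uniform arrival times is folklore in game theory, and the last step of (B.2) is that device. Our contribution is to combine these ideas into a direct proof of Theorem 2, which we have not seen elsewhere.

## 5 Conclusion

Both theorems follow from separating the label of one token from its context. Comparing that label with $\lambda(t)$ gives the scalar in the concrete score. Averaging over it turns the time integral into an autoregressive loss.

**Limitations.** Existing proofs of Theorem 1 are already short, so the saving there is modest. The substantial simplification is in Theorem 2. Like the original, that theorem equates expected losses and says nothing about the variances of their Monte Carlo estimators.

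## Appendix A. Proof of Theorem 1

Write $\lambda=\lambda(t)$. By the construction of $X_t$,

$$
\begin{aligned}
\{X_t=x^{i\to j}\}&=\{V_i(\lambda)=S\}\cap\{U_i>\lambda\}\cap\{X_0^S=x^S,\ X_0^i=j\},\\
\{X_t=x\}&=\{V_i(\lambda)=S\}\cap\{U_i\le\lambda\}\cap\{X_0^S=x^S\}.
\end{aligned}
$$

The three events on the right of each line are independent. Take probabilities and divide. The first factors cancel, the second give $(1-\lambda)/\lambda$, and the third give $\mathbb P(X_0^i=j\mid X_0^S=x^S)$. ∎

## Appendix B. Proof of Theorem 2

Fix $X_0=x_0$. Position $i$ contributes to (2.2) only when it is masked, that is, when $U_i\le\lambda=\lambda(t)$. The unmasked set is then $V_i(\lambda)$. Index the terms $y=x^{i\to j}$ by $j$. Theorem 1, applied to the point mass at $x_0$, gives $r_j=a\,\mathbf 1\{j=x_0^i\}$. By (3.1), the $s_j$ also sum to $a$. The linear terms therefore cancel, leaving

$$
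\sum_{j\in\mathcal X}\Big(s_j-r_j+r_j\log\frac{r_j}{s_j}\Big)=a\,\ell_i\big(V_i(\lambda)\big).\tag{B.1}
$$

Since $\sigma a=\lambda'/\lambda$, the total contribution of position $i$ is

$$
\begin{aligned}
\int_0^T\frac{\lambda'}{\lambda}\,\mathbb E\Big[\mathbf 1\{U_i\le\lambda\}\,\ell_i\big(V_i(\lambda)\big)\Big]dt
&=\int_0^{\lambda(T)}\mathbb E\,\ell_i\big(V_i(u)\big)\,du\\
&=\mathbb E\Big[\mathbf 1\{U_i\le\lambda(T)\}\,\ell_i\big(V_i(U_i)\big)\Big].
\end{aligned}\tag{B.2}
$$

Both equalities hold because $U_i$ is uniform and independent of $V_i(\cdot)$. In the first, the indicator averages to $\lambda$ and we substitute $u=\lambda(t)$. The second is Tonelli's theorem, with $u$ the value of $U_i$. All integrands are nonnegative, so no finiteness assumption is needed.

Now $V_i(U_i)=\{k:U_k>U_i\}$ is the set of positions that precede $i$ in $\pi$. Summing (B.2) over $i$ thus gives (3.2).

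The right side of (3.2) depends on the schedule only through $\lambda(T)$. It equals (2.3) when $\lambda(T)=1$, and it increases to (2.3) as $\lambda(T)\uparrow1$ by monotone convergence. ∎

## Appendix C. The two denoising cross-entropy losses

This appendix is not used in the proofs above. In our notation, the intermediate losses of Ou et al. are

$$
\begin{aligned}
\mathcal L_{\lambda\text{-DCE}}&=\sum_i\int_0^1\frac1u\,\mathbb E\big[\mathbf 1\{U_i\le u\}\,\ell_i(V_i(u))\big]\,du,\\
\mathcal L^T_{t\text{-DCE}}&=\sum_i\int_0^T\frac{\lambda'}{\lambda}\,\mathbb E\big[\mathbf 1\{U_i\le\lambda\}\big(\ell_i(V_i(\lambda))-\log a\big)\big]\,dt.
\end{aligned}
$$

The first is the sum over $i$ of (B.2) for $\lambda(t)=t$ and $T=1$, so it equals $\mathcal L_{\rm AO}$. For the second, separating the term $\log a$ gives

$$
\mathcal L^T_{t\text{-DCE}}=\mathcal L^T_{\rm DSE}-d\int_0^{\lambda(T)}\log\frac{1-u}{u}\,du.
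$$

The last integrand is absolutely integrable on $(0,1)$ and changes sign under $u\mapsto1-u$, so its integral over $(0,1)$ is zero. All four losses therefore agree when $\bar\sigma(T)=\infty$, and in the limit $\bar\sigma(T)\to\infty$. ∎
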